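# When Convexity Suffices: Fast Rates for Oracle-Efficient Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression with square loss and adversarial labels when the function class is available only through an optimization oracle. For classes with metric entropy $\varepsilon^{-p}$, $p<2$, the optimal regret is of order $T^{p/(p+2)}$. Block, Dagan, Golowich and Rakhlin (2022) left open whether oracle-efficient algorithms can attain this fast rate against $\sigma$-smooth adversaries. We settle the question for convex classes and find a sharp threshold at $p=1$. For $p\le1$, we obtain regret $O(T^{p/(p+2)}\log^2(T/\sigma))$ in time $\mathrm{poly}(T,1/\sigma)$, which is statistically optimal up to logarithms. For $1<p<2$, we obtain $\widetilde O((T/\sigma)^{p/(p+2)})$ and prove that a polynomial dependence on $1/\sigma$ is necessary. The threshold also appears for arbitrary contexts from a known pool of polynomial size. There, efficient learners achieve $\widetilde O(T^{1/3})$ at $p=1$, but for every $p>1$ and $\gamma>0$ they can be forced to incur regret $T^{1-\gamma}$.

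## 1 Introduction

In online regression, a learner predicts a sequence of labels and competes with the best function in a class $\mathcal F$. The curvature of the square loss permits regret well below $\sqrt T$. If $\mathcal F$ has entropy $\varepsilon^{-p}$ with $p<2$, the optimal order is $T^{p/(p+2)}$ (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015). The general constructions behind this rate enumerate exponentially large covers of $\mathcal F$.

Oracle-efficient algorithms avoid enumeration by calling an offline optimizer. Block et al. (2022) gave such an algorithm with regret $\widetilde O(\sqrt{T/\sigma})$ when each context has density at most $1/\sigma$ with respect to a known measure. They observed that the fast rates are statistically attainable in this model, and posed the gap as an open direction. For unrestricted classes there is a computational obstacle. Wu (2026) constructs finite classes on which polynomially many oracle calls leave $\Omega(\sqrt{T\log|\mathcal F|})$ mistakes, even when all contexts are known in advance.

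Many standard nonparametric classes, however, are convex. Examples include smoothness balls, bounded-variation balls and shape-constrained families. For offline regression over convex classes with $p<2$, one least-squares computation already attains the fast rate. Online, efficient algorithms have been designed separately for individual classes. This leads to the following question:

> *For which convex classes does offline optimization suffice to attain the optimal online regret?*

Our contributions are as follows.

**Optimal regret for $p\le1$.** We introduce Inflated Exponential Weights, a polynomial-time algorithm for arbitrary contexts from a known pool of $n$ points. For every convex class with $p\le1$, its regret is $O(T^{p/(p+2)}\log^2(2nT))$, and it does not need to know $p$ (Theorem 1 and Corollary 1). The guarantee extends to smoothed contexts on arbitrary domains (Theorem 2a).

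**Optimal horizon dependence for all $p<2$.** A second algorithm has regret $\widetilde O((T/\sigma)^{p/(p+2)})$. This improves both exponents in $\sqrt{T/\sigma}$ for every convex class with $p<2$ (Theorem 2b).

**A sharp computational threshold.** For every $p>1$, a pool of polynomial size forces nearly linear regret on all efficient learners. Over a polynomial range of pool sizes, we determine the optimal efficient regret to be $\widetilde\Theta(\min\{n,\,T^{1/3}n^{2(p-1)/(3p)}\})$ (Theorem 3).

## 2 Related Work

Table 1 compares the guarantees that apply to general classes.

| Result | Class | Contexts | Regret | Oracle-efficient |
|---|---|---|---|---|
| Gaillard and Gerchinovitz (2015) | $p<2$ | Pool | $T^{p/(p+2)}$ | No |
| Block et al. (2022) | $p<2$ | Smoothed | $T^{p/(p+2)}$ | No |
| Block et al. (2022) | $p<2$ | Smoothed | $\sqrt{T/\sigma}$ | Yes |
| **Corollary 1, Theorem 2a** | Convex, $p\le1$ | Pool or smoothed | $T^{p/(p+2)}$ | Yes |
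| **Theorem 2b** | Convex, $p<2$ | Smoothed | $(T/\sigma)^{p/(p+2)}$ | Yes |
| **Theorem 3b** | Convex, $p>1$ | Polynomial pool | $\ge T^{1-\gamma}$ | Lower bound |

*Table 1: Regret for entropy $\varepsilon^{-p}$, with logarithmic factors omitted.*

**Efficient online regression.** Fast rates are known in polynomial time for Hölder classes (Gaillard and Gerchinovitz, 2015), monotone functions (Kotłowski et al., 2016) and sequences of bounded variation (Baby and Wang, 2021). These methods use the structure of their respective classes. Exponential weights over a convex body is generic (Blum and Kalai, 1999; Hazan et al., 2007) and can be implemented by sampling (Kalai and Vempala, 2002), but its usual regret bound is linear in the dimension. We keep this forecaster and change the body.

**Oracle-efficient learning.** Hazan and Koren (2016) separate offline optimization from worst-case online learning. Haghtalab et al. (2022) obtain square-root regret for smoothed contexts and small domains, and Voitovych et al. (2026) remove knowledge of the base measure. Our smoothed bounds use random playout (Rakhlin et al., 2012) and the coupling of Haghtalab et al. (2021). They also use the idea of Haghtalab et al. (2022) that one smooth point is statistically hidden among many base samples. The closest lower bound is that of Wu (2026), which concerns finite binary classes with known contexts. Theorem 2b shows that known contexts are not hard for convex classes with $p<2$. Our construction instead conceals future contexts, using decreasing offsets in the manner of Nemirovski (1994).

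**Convex geometry.** The recursive eigenspace decomposition in our algorithm, and its analysis through the slicing inequality, come from the privacy mechanism of Hardt and Talwar (2010). We stop their recursion early and use it to construct a prior. Our second algorithm uses the Wills functional, which Mourtada (2023) identified with Gaussian minimax coding regret and characterized through metric complexity.

## 3 Preliminaries

Let $\mathcal F$ be a convex class of functions $\mathcal X\to[-1,1]$. We assume that its restriction $\mathcal F|_Z$ to each finite sequence $Z$ is compact, and that all suprema below are measurable.

In round $t\le T$, the learner observes $x_t$, predicts $\hat y_t\in[-1,1]$ and receives $y_t\in[-1,1]$. The adversary may use the entire past, and $y_t$ may depend on $x_t$, but not on the learner's current random draws. Define
$$L_t(f)=\sum_{i\le t}(f(x_i)-y_i)^2,\qquad \mathrm{Reg}_T=\sum_{t\le T}(\hat y_t-y_t)^2-\min_{f\in\mathcal F}L_T(f).$$

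**Context models.** We consider three settings, with $T$ known in each.

- *Pool:* $\mathcal X$ is a known set of $n$ points. Contexts are arbitrary and may repeat.
- *Smoothed:* the learner knows $\sigma$ and can sample from a distribution $\mu$. Given the past, the law $p_t$ of $x_t$ satisfies $dp_t/d\mu\le1/\sigma$.
- *Transductive:* the multiset $\{x_1,\dots,x_T\}$ is known in advance.

**Oracle access.** Given points $z_i$ and real weights $\theta_i$, the oracle returns the values of a maximizer of $\sum_i\theta_if(z_i)$ over $\mathcal F$. This is the learner's only access to $\mathcal F$. A learner is *efficient* if it uses polynomially many oracle calls and real arithmetic operations, in $(n,T)$, $(T,1/\sigma)$ or $T$, respectively.

**Definition 1 (Entropy).** Let $\mathcal N(K,\varepsilon)$ be the least number of $\ell_\infty$ balls of radius $\varepsilon$, with arbitrary centers, that cover $K$. The class $\mathcal F$ has *entropy exponent* $p$ if $\log\mathcal N(\mathcal F|_Z,\varepsilon)\le\varepsilon^{-p}$ for all finite $Z$ and all $\varepsilon>0$. In the pool model, write
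$$\varepsilon_m=\inf\{\varepsilon:\mathcal N(\mathcal F,\varepsilon)\le e^m\}.$$
Entropy exponent $p$ implies $\varepsilon_m\le m^{-1/p}$.

Throughout, $C$ denotes a universal constant and $C_p$ a constant depending only on $p$. We write $P_E$ for the orthogonal projection onto $E$.

## 4 Inflated Exponential Weights

Algorithm 1 works in the pool model and has two phases. The first partitions the pool into logarithmically many cells and builds a convex model for each. The second runs exponential weights separately in every cell.

> **Algorithm 1: Inflated Exponential Weights**
>
> **Input:** horizon $T$ and budget $k\in[n]$.
>
> Obtain any $f_0\in\mathcal F$. Set $\xi=1/(nT)$, $B=\mathcal F-\mathcal F+\xi[-1,1]^{\mathcal X}$ and $S=\mathcal X$.
>
> **Phase I.** While $S\ne\emptyset$:
>
> 1. Start with $E_0=\mathbb R^S$. Given $E_j$, let $m_j=\dim E_j$ and $D_j=P_{E_j}(B|_S)$. Let $\Sigma_j$ be the covariance of the uniform law on $D_j$, and compute $\widehat\Sigma_j$ with $\widehat\Sigma_j/2\preceq\Sigma_j\preceq2\widehat\Sigma_j$.
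> 2. If $m_j\ge2k$, let $E_{j+1}$ be spanned by the top $\lceil m_j/2\rceil$ eigenvectors of $\widehat\Sigma_j$. Let $V_j$ be its orthogonal complement in $E_j$, set $\rho_j=m_j/k$, and continue with $j+1$.
> 3. At the first index $J$ with $m_J<2k$, set $V_J=E_J$ and $\rho_J=1/T$. Define
> $$\Theta=\prod_{j=0}^J(1+\rho_j)D_j,\qquad g_\theta=f_0|_S+\sum_{j=0}^JP_{V_j}\theta_j.$$
> 4. Define $v(x)=\sum_j\rho_j^2(P_{V_j}\Sigma_jP_{V_j})_{xx}$, and define $\hat v$ likewise using $\widehat\Sigma_j$. Remove from $S$ the $\lceil|S|/2\rceil$ points with the smallest $\hat v$. They form a cell with model $(\Theta,g)$.
>
> **Phase II.** In round $t$, take the model of the cell containing $x_t$, and let $I$ be the set of earlier rounds in that cell. Predict
> $$\hat y_t=\mathbb E_{\theta\sim\pi_t}\,\mathrm{clip}_{[-1,1]}(g_\theta(x_t)),\qquad \pi_t(\theta)\propto\mathbf 1_\Theta(\theta)\exp\Big(-\tfrac18\sum_{i\in I}(g_\theta(x_i)-y_i)^2\Big).$$

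**Phase I: Inflation and partitioning.** The body $(1+\rho_j)D_j$ contains a copy of $\rho_jD_j$ around each point of $D_j$. For $j<J$, this copy occupies at least an $e^{-k}$ fraction of the volume, whatever the dimension. The price is the variance $v(x)$. Each level therefore contributes only through its directions of low variance, and each cell retains only points of low variance.

**Phase II: Log-concave prediction.** The density $\pi_t$ is log-concave, so the prediction can be estimated by sampling. To tune the budget, we run all $k\in[n]$ in parallel and combine their predictions by finite exponential weights.

## 5 Theoretical Analysis

Our first result applies to an arbitrary entropy profile.

**Theorem 1.** In the pool model, the tuned algorithm is efficient. For every convex class and every adversary,
$$\mathbb E\,\mathrm{Reg}_T\le C\log^2(2nT)\,\min_{k\in[n]}\Big\{k+\frac{T}{k^2}\max_{k\le m<n}(m\varepsilon_m)^2\Big\},$$
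where an empty maximum is zero.

The bound $m\varepsilon_m\le m^{1-1/p}$ is largest at $m=k$ when $p\le1$, and increases with $m$ when $p>1$. Optimizing over $k$ gives the following rates.

**Corollary 1.** If $\mathcal F$ is convex with entropy exponent $p$, then
$$\mathbb E\,\mathrm{Reg}_T\le C\log^2(2nT)\cdot\begin{cases}\min\{n,\;T^{p/(p+2)}\},&p\le1,\\[2pt] \min\{n,\;T^{1/3}n^{2(p-1)/(3p)}\},&p>1.\end{cases}$$

**Theorem 2.** Let $\mathcal F$ be convex with entropy exponent $p$, on an arbitrary domain.

(a) If $p\le1$, an efficient learner in the smoothed model has
$$\mathbb E\,\mathrm{Reg}_T\le C\,T^{p/(p+2)}\log^2(2T/\sigma).$$

(b) If $p<2$, an efficient learner in the smoothed model has
$$\mathbb E\,\mathrm{Reg}_T\le C_p\big(T\log(2T)/\sigma\big)^{p/(p+2)}.$$
In the transductive model, an efficient learner has $\mathbb E\,\mathrm{Reg}_T\le C_pT^{p/(p+2)}$.

The next theorem shows that the change at $p=1$ is unavoidable.

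**Theorem 3.** Fix $p>1$, and consider any randomized learner in the pool model that makes at most $Q\ge1$ oracle calls. Each bound below holds for some convex class with entropy exponent $p$ and some oblivious adversary. The oracle is exact and breaks ties lexicographically.

(a) For all $n$ and $T$,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\min\{n,\;T^{1/3}n^{2(p-1)/(3p)},\;T^{p/(p+1)}\}}{C_p\log^3(2nTQ)}-1.$$

(b) For every $\gamma>0$ there are $c_1,c_2>0$, depending only on $p$ and $\gamma$, such that $T\ge c_1$, $n\ge T^{c_1}$ and $Q\le\exp(T^{c_2})$ imply
$$\mathbb E\,\mathrm{Reg}_T\ge T^{1-\gamma}.$$

**Remark 1 (Optimality).** The rate $T^{p/(p+2)}$ is necessary even without computational restrictions, already for Hölder balls with independent data (Stone, 1982). For $p>1$, Corollary 1 and Theorem 3a match up to logarithms whenever $n\le T^{p(2p-1)/(2p^2-2)}$. This range includes all $n\le T$ when $p\le2$. Every pool adversary is $(1/n)$-smooth with respect to the uniform measure. Theorem 3b therefore rules out extending Theorem 2a to any $p>1$, even with running time polynomial in $1/\sigma$.

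**Remark 2 (Scope).** By Theorem 1, logarithmic factors in the entropy cost only logarithmic factors in the regret. The optimal guarantees thus cover univariate bounded-variation classes, Hölder classes with smoothness at least the dimension, Lipschitz convex functions of two variables, and all convex subclasses of these.

The linear oracle can simulate convex empirical risk minimization to exponentially small error with polynomially many calls. Theorem 3 consequently applies to such approximate oracles too. It makes no claim about oracles for nonconvex objectives.

## 6 Proof Sketch

For Theorem 1, we place a large subset $\Theta_f\subseteq\Theta$ around each comparator $f$. Under the uniform law on $\Theta_f$, the function $g_\theta$ has mean exactly $f$. Hence, for every label,
$$\mathbb E(g_\theta(x)-y)^2=(f(x)-y)^2+v(x).$$
There is no first-order approximation error for the adversary to exploit. The regret is bounded by a log-volume ratio of order $k$ plus the accumulated variance. The slicing inequality shows that a level of dimension $m$ contributes average variance $O((m\varepsilon_m/k)^2)$. Repeatedly removing half of the pool turns this average into a pointwise bound.

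For Theorem 2a, we rebuild the pool in each round from the observed contexts and many fresh samples. Inserting one smooth context barely changes the law of this pool, so the losses telescope. For Theorem 2b, we integrate over Gaussian labels at simulated future contexts. Convexity makes this integral log-concave.

For Theorem 3, the target lives on a sequence of hidden random blocks. A hypothesis associated with one block agrees with the target on earlier blocks, and has some freedom on the remaining points. This freedom decreases from block to block, so the oracle almost never returns a hypothesis that reveals a future block. It consists of a few large coordinates and a cube of small radius. To conceal $s$ points among $n$, the cube needs radius about $s/n$, which uses $n(s/n)^p$ of the entropy budget. This quantity vanishes as $n$ grows precisely when $p>1$.

## 7 Conclusion

For convex classes with $p<2$, an optimization oracle suffices for the optimal horizon dependence in smoothed online regression. The dependence on smoothness or pool size can also be made logarithmic exactly when $p\le1$. For $p>1$, the exact exponent of $1/\sigma$ remains open, as does the exact dependence on $n$ beyond the range in Remark 1. Our algorithms rely on general log-concave sampling, and we have not optimized their polynomial running times.

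## Appendix A. Properties of Log-Concave Measures

We use two published results.

**Fact 1 (Slicing; Klartag and Lehec, 2025, in the functional form of Ball, 1988).** Every even log-concave density $\varphi$ on $\mathbb R^m$ with covariance $\Sigma$ satisfies $\|\varphi\|_\infty^{1/m}(\det\Sigma)^{1/(2m)}\le C$. In particular, if $\varphi$ is supported on $D$, then
$$(\det\Sigma)^{1/(2m)}\le C\operatorname{vol}(D)^{1/m}.$$

**Fact 2 (Grötschel et al., 1988; Lovász and Vempala, 2007).** Let $D\subset\mathbb R^m$ be a convex body with a linear optimization oracle, lying between centered balls of radii $1/R$ and $R$. Let $U$ be convex and $R$-Lipschitz on $D$, and evaluable to any precision in time polynomial in the number of digits. In time $\mathrm{poly}(m,R,1/\zeta)$ one can:

- sample within total variation $\zeta$ from the density proportional to $e^{-U}\mathbf 1_D$;
- estimate its covariance within a spectral factor of two, with probability at least $1-\zeta$.

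A linear optimization oracle for a compact convex set also allows convex quadratics to be minimized over that set, in time polynomial in the problem size and the number of digits of accuracy.

## Appendix B. Proof of Theorem 1

### B.1 Main proof

Fix $k$ and write $\Lambda_k=\max_{k\le m<n}(m\varepsilon_m/k)^2$. The following lemmas concern one cell, with $S$ denoting the set from which it was removed. They assume that the covariance estimates are accurate.

**Lemma 1 (Unbiased neighborhoods).** For each $f\in\mathcal F$ there is $\Theta_f\subseteq\Theta$ with
$$\log\frac{\operatorname{vol}\Theta}{\operatorname{vol}\Theta_f}\le Ck\log(2nT).$$
If $\theta$ is uniform on $\Theta_f$, then $g_\theta(x)$ has mean $f(x)$ and variance $v(x)$ for every $x\in S$.

**Lemma 2 (Variance).** Every point $x$ of the cell satisfies $v(x)\le C\log(2n)(\Lambda_k+T^{-2})$.

*Proof of Theorem 1.* First suppose that the expectations in Phase II are computed exactly. For $y\in[-1,1]$, the map $u\mapsto e^{-(u-y)^2/8}$ is concave on $[-1,1]$, and clipping cannot increase the loss. Therefore
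$$e^{-(\hat y_t-y_t)^2/8}\ge\mathbb E_{\pi_t}e^{-(g_\theta(x_t)-y_t)^2/8}.$$
Multiply these inequalities over the set $I$ of all rounds in one cell. Restricting the resulting integral to $\Theta_f$ and applying Jensen's inequality gives
$$\begin{aligned}\sum_{t\in I}(\hat y_t-y_t)^2&\le-8\log\mathbb E_{\theta\sim\mathrm{Unif}(\Theta)}\exp\Big(-\tfrac18\sum_{t\in I}(g_\theta(x_t)-y_t)^2\Big)\\&\le8\log\frac{\operatorname{vol}\Theta}{\operatorname{vol}\Theta_f}+\sum_{t\in I}\big[(f(x_t)-y_t)^2+v(x_t)\big].\end{aligned}$$
There are at most $\log_2(2n)$ cells. Lemmas 1 and 2 thus bound the regret by $C\log^2(2nT)(k+T\Lambda_k)$ on every sequence.

For the implementation, linear optimization over $D_j$ takes two oracle calls. Within $E_j$, this body lies between centered balls of radii $\xi$ and $3\sqrt n$. The exponent defining $\pi_t$ has a polynomial Lipschitz constant on $\Theta$. Fact 2 therefore applies in both phases.

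Choose the accuracy so that Phase I fails with probability at most $1/T$ and each prediction has expected absolute error at most $1/T$. The loss is bounded by $4$ and is $4$-Lipschitz, so this adds at most $8$ to the expected regret. Finally, the same concavity argument shows that combining the $n$ budgets costs at most $8\log n$. ∎

### B.2 Proofs of the technical lemmas

*Proof of Lemma 1.* Put $u=(f-f_0)|_S\in B|_S$ and define
$$\Theta_f=\prod_{j=0}^J(P_{E_j}u+\rho_jD_j).$$
Since $P_{E_j}u\in D_j$, convexity gives $\Theta_f\subseteq\Theta$. We have $J\le\lceil\log_2n\rceil$, and the log-volume ratio is
$$\sum_jm_j\log(1+1/\rho_j)\le Jk+2k\log(1+T).$$
Under the uniform law on $\Theta_f$, the $\theta_j$ are independent. Because $D_j$ is symmetric, $\theta_j$ has mean $P_{E_j}u$ and covariance $\rho_j^2\Sigma_j$. Finally, $P_{V_j}P_{E_j}=P_{V_j}$ and $\sum_jP_{V_j}$ is the identity. This gives the stated mean and variance. ∎

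*Proof of Lemma 2.* Let $s=|S|$, fix $j<J$, and put $m=m_{j+1}$. Then $k\le m<n$, $\dim V_j\le m$ and $\rho_j\le2m/k$.

Set $\delta=2\varepsilon_m+\xi$. The body $B$ is covered by at most $e^{2m}$ cubes of radius $\delta$. Hence $D_{j+1}$ is covered by as many $m$-dimensional Euclidean balls of radius $\delta\sqrt s$, and
$$\operatorname{vol}(D_{j+1})^{1/m}\le C\delta\sqrt{s/m}.$$

Let $\lambda$ be the $m$-th largest eigenvalue of $\widehat\Sigma_j$. The projection onto $E_{j+1}$ of the uniform law on $D_j$ is even, log-concave and supported on $D_{j+1}$. Its covariance is at least $\lambda/2$ in every direction. Fact 1 gives $\lambda\le C\delta^2s/m$.

On $V_j$, the covariance is at most $2\lambda$ in every direction. Consequently,
$$\frac{\rho_j^2}{s}\operatorname{tr}(P_{V_j}\Sigma_jP_{V_j})\le C(m\delta/k)^2\le C(\Lambda_k+T^{-2}).$$
For $j=J$, the left side is at most $9/T^2$, because $B\subseteq[-3,3]^{\mathcal X}$. Summing over $j$ shows that the average $\bar v$ of $v$ over $S$ is at most $C\log(2n)(\Lambda_k+T^{-2})$.

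At each selected point, $\hat v$ is at most twice its average. Since $\hat v/2\le v\le2\hat v$, such a point has $v(x)\le8\bar v$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Main proof

**Lemma 3 (From pools to smoothed contexts).** Let $n=T+\lceil T^4/\sigma\rceil$. Suppose an efficient pool learner has expected regret at most $R$ for $\mathcal F|_Z$, for every $Z\in\mathcal X^n$. Then an efficient smoothed learner has expected regret at most $R+2$.

For part (b), set $\eta=1/(4\pi)$ and $\ell_{x,y}(f)=(f(x)-y)^2$. For a cumulative square loss $L$ and a multiset $Z=\{z_1,\dots,z_N\}$, define
$$W(L,Z)=\Big(\frac\eta\pi\Big)^{N/2}\int_{\mathbb R^N}\sup_{f\in\mathcal F}\exp\Big(-\eta L(f)-\eta\sum_i(f(z_i)-u_i)^2\Big)\,du.$$

**Lemma 4 (One-step inequality).** For all $L$, $Z$ and $x$,
$$W(L,Z)\le W(L,Z\cup\{x\})\le2W(L,Z).$$
Moreover, the prediction
$$\hat y=\frac1{4\eta}\log\frac{W(L+\ell_{x,1},Z)}{W(L+\ell_{x,-1},Z)}\tag{1}$$
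lies in $[-1,1]$, and for every $y\in[-1,1]$,
$$\eta(\hat y-y)^2\le\log W(L,Z\cup\{x\})-\log W(L+\ell_{x,y},Z).$$

**Lemma 5 (Initial potential).** If $p<2$ and $|Z|=N$, then $\log W(0,Z)\le C_pN^{p/(p+2)}$.

*Proof of Theorem 2.* Part (a) follows from Lemma 3 and Corollary 1.

For part (b), let $N_0=\lceil\log(2T)/\sigma\rceil$. In round $t$, draw a fresh sample $Z_t$ of $(T-t)N_0$ points from $\mu$, and predict by (1) with $(L_{t-1},Z_t,x_t)$. Let $\Phi_t$ be the expectation of $\log W(L_t,Z)$ over an independent sample $Z$ of this size.

Given the past, we can generate $x_t$ by rejection sampling. Draw $N_0$ points from $\mu$, accept each with probability $\sigma\,dp_t/d\mu$, and take the first accepted point. If none is accepted, draw directly from $p_t$. Then $x_t$ belongs to the batch except with probability $(1-\sigma)^{N_0}\le1/T$. Since $Z_t$ is independent of $(x_t,y_t)$ given the past, both parts of Lemma 4 yield
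$$\eta\,\mathbb E(\hat y_t-y_t)^2\le\mathbb E\Phi_{t-1}-\mathbb E\Phi_t+\frac{\log2}{T}.$$
Now sum over $t$, use $\Phi_T=-\eta\min_fL_T(f)$, and bound $\Phi_0$ by Lemma 5. In the transductive model, take $Z_t$ to be the remaining contexts. Lemma 4 then telescopes directly.

It remains to compute (1). The integrand defining $W$ is log-concave in $u$, because partial minimization of a jointly convex function over the convex set $\mathcal F$ preserves convexity. Evaluating it is a convex quadratic program. It is at least $e^{-4\eta(T+N)}$ on $[-1,1]^N$ and at most $\exp(-\eta\operatorname{dist}(u,[-1,1]^N)^2)$ everywhere. We may therefore truncate it to a cube of polynomial radius with exponentially small relative error.

The two integrands in (1) have pointwise ratio in $[e^{-4\eta},e^{4\eta}]$. The ratio of their integrals is the expectation of this bounded quantity under a log-concave density. By Fact 2, we can estimate $\hat y_t$ with expected error $1/T$ in polynomial time, adding at most $4$ to the regret. ∎

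### C.2 Proofs of the technical lemmas

*Proof of Lemma 3.* In round $t$, draw a fresh sample $Z_t$ of $n-t$ points from $\mu$. Form a pool from $x_1,\dots,x_t$ and $Z_t$ in uniformly random order, treating duplicates as separate items. Restart the pool learner, replay the history, and use its prediction at $x_t$.

Let $\mathcal H_t$ be the first $t$ labeled examples. For a multiset $Z$ of size $n-t$, let $\Psi(\mathcal H_t,Z)\in[0,4T]$ be the expected cumulative loss of such a run through round $t$. The first $t-1$ predictions do not depend on which item will be presented next. Given $\mathcal H_t$ and $Z_t$, our expected loss in round $t$ is therefore
$$\Psi(\mathcal H_t,Z_t)-\Psi(\mathcal H_{t-1},Z_t\cup\{x_t\}).$$

Condition on the past and put $N=n-t+1$. In random order, $Z_t\cup\{x_t\}$ has density $N^{-1}\sum_i(dp_t/d\mu)(z_i)$ with respect to $\mu^N$. This density has variance at most $1/(\sigma N)$. The total variation distance between the two laws is thus at most $1/(2\sqrt{\sigma N})\le1/(2T^2)$.

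Let $\bar\Psi(\mathcal H_t)$ be the average of $\Psi(\mathcal H_t,Z)$ over $Z\sim\mu^{n-t}$. Our expected loss in round $t$ is at most
$$\mathbb E\bar\Psi(\mathcal H_t)-\mathbb E\bar\Psi(\mathcal H_{t-1})+2/T.$$
The sum telescopes, and the pool guarantee gives $\bar\Psi(\mathcal H_T)\le\min_fL_T(f)+R$ for every fixed history. ∎

*Proof of Lemma 4.* The first inequality follows by exchanging the supremum with the integral over the new coordinate. The second follows from
$$\sqrt{\eta/\pi}\int\sup_{|z|\le1}e^{-\eta(z-u)^2}\,du=1+2\sqrt{\eta/\pi}\le2.$$

Let $\phi(y)=\eta y^2+\log W(L+\ell_{x,y},Z)$. Then $e^{\phi(y)}$ is an integral of suprema of functions $e^{\alpha+\beta y}$ with $|\beta|\le2\eta$. Hence $\phi$ is $2\eta$-Lipschitz, and it is convex by Hölder's inequality. In particular, $\hat y=(\phi(1)-\phi(-1))/(4\eta)\in[-1,1]$.

The function
$$\psi(y)=\log W(L+\ell_{x,y},Z)+\eta(y-\hat y)^2$$
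differs from $\phi$ by an affine function and satisfies $\psi(1)=\psi(-1)$. By convexity, $\psi\le\psi(1)$ on $[-1,1]$ and $\psi\ge\psi(1)$ outside $(-1,1)$.

Let $G$ be standard normal. Apply Jensen's inequality, and then apply it again conditionally on the sign of $G$. Since $\sqrt{2\pi}\,\mathbb E|G|=2$,
$$\log W(L,Z\cup\{x\})=\log\mathbb Ee^{\psi(\hat y+\sqrt{2\pi}G)}\ge\frac{\psi(\hat y+2)+\psi(\hat y-2)}2\ge\psi(1)\ge\psi(y).\qquad∎$$

*Proof of Lemma 5.* This is the standard covering bound for the Wills functional; see Mourtada (2023). Put $A=\sqrt{2\eta}\,\mathcal F|_Z$, and let $G$ be a standard Gaussian vector. Then
$$W(0,Z)=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(u,A)^2/2}\,du=\mathbb E\exp\sup_{z\in A}\big(\langle G,z\rangle-\|z\|_2^2/2\big).$$
As a function of $A$, this quantity is translation invariant and subadditive over unions.

Split $A$ into at most $\exp(\varepsilon^{-p})$ pieces of Euclidean radius $\varepsilon\sqrt N$, and center each piece at the origin. Dudley's inequality bounds its expected Gaussian supremum by $C_p\sqrt N\varepsilon^{1-p/2}$. Gaussian concentration then gives
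$$\log W(0,Z)\le\varepsilon^{-p}+C_p\sqrt N\varepsilon^{1-p/2}+N\varepsilon^2/2.$$
Take $\varepsilon=N^{-1/(p+2)}$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Construction and main proof

Fix positive integers $H$, $w$ and $r$, and put
$$q=\frac p{p-1},\qquad\Delta=\log(100\,QHwT).$$
Assume $(w-1)\Delta\le r$. Set $n_0=r$ and, for $1\le\ell\le H$,
$$n_\ell=\big\lceil r(8wn_{\ell-1}/r)^q\big\rceil,\qquad\beta_\ell=4n_{\ell-1}/n_\ell.$$
Since $8wn_{\ell-1}\ge r$ and $q(p-1)=p$, these satisfy
$$n_\ell\ge8wn_{\ell-1},\qquad w\beta_\ell\le\tfrac12,\qquad n_\ell(w\beta_\ell)^p\le r.\tag{2}$$
Assume $n\ge n_H$. All functions will vanish outside a fixed set of $n_H$ points.

**Hidden blocks.** Take a $w$-ary tree of height $H$, with children of $u$ denoted $u1,\dots,uw$. Assign the fixed set to the root. If a node $u$ of height $\ell$ has set $S_u$, give its children a uniformly random ordered tuple of disjoint subsets of $S_u$, each of size $n_{\ell-1}$. The leaves contain $M=rw^H$ points in total. Let $b$ have independent uniform signs on these points and be zero elsewhere.

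**The class.** For $u$ of height $\ell\ge1$ and $j\in[w]$, let $R_{uj}=S_u\setminus(S_{u1}\cup\dots\cup S_{uj})$ and
$$A_{uj}=\Big\{z\in[-1,1]^{R_{uj}}:\sum_x\big(|z_x|-(w-j)\beta_\ell\big)_+\le(w-j)\Delta\Big\}.$$
For a leaf $v$, set $F_v=[-1,1]^{S_v}$. For an internal node, set
$$F_u=\bigcup_{j=1}^wG_{uj},\qquad G_{uj}=\{b|_{S_{u1}\cup\dots\cup S_{u(j-1)}}\}\times F_{uj}\times A_{uj}.$$
Induction through the last child shows that $b|_{S_u}\in F_u$. Finally, define
$$\mathcal F=a\cdot\operatorname{conv}(F_{\rm root}),\qquad a=\frac{\big(2(H+1)\,r\log(2n_H+1)\big)^{-1/p}}{H+2}\le\frac13.$$

**Lemma 6 (Entropy).** Every realization of $\mathcal F$ has entropy exponent $p$.

For a leaf $v$, define its *visible class* recursively. Start with $F_v^v=F_v$. If $uj$ lies on the path to $v$, set
$$F_u^v=\bigcup_{i<j}G_{ui}\ \cup\ \Big(\{b|_{S_{u1}\cup\dots\cup S_{u(j-1)}}\}\times F_{uj}^v\times A_{uj}\Big)\subseteq F_u.$$
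The class $F_{\rm root}^v$ is determined by the sets of nodes up to $v$ in depth-first preorder and by the signs on leaves strictly before $v$.

Let $\mathcal G_v$ be generated by those sets, the signs and labels on leaves up to and including $v$, and the learner's randomness. Write $h(A,\theta)=\max_{z\in A}\langle\theta,z\rangle$, restricting $\theta$ to the relevant coordinates.

**Lemma 7 (Concealment).** If $\theta$ is $\mathcal G_v$-measurable, then
$$\mathbb P\big(h(F_{\rm root},\theta)\ne h(F_{\rm root}^v,\theta)\,\big|\,\mathcal G_v\big)\le Hwe^{-\Delta}.$$

**Lemma 8 (Regret).** If $T\ge M/a^2$, some realization of the class and an oblivious adversary force expected regret at least $M/24$.

*Proof of Theorem 3a.* Take $H=1$. Let $R$ be the minimum in the statement, and put
$$r_0=\min\{R,(T/R)^{p/2}\},\qquad w_0=R/r_0\ge1.$$
These satisfy
$$Rr_0^{2/p}\le T,\qquad w_0\le r_0,\qquad r_0w_0^q\le n.$$
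The first inequality is immediate, and the second follows from $1\le R\le T^{p/(p+1)}$. For the third, $r_0w_0^q$ equals either $R$ or $(R^3/T)^{q/2}$, and both are at most $n$.

Let $\Gamma=C_p\log(2nTQ)$ with a sufficiently large constant. If $R<\Gamma^2$, the claimed bound is nonpositive, and the zero class with zero labels suffices. Otherwise $r_0\ge\sqrt R\ge\Gamma$. Choose
$$r=\lfloor r_0/\Gamma\rfloor\ge r_0/(2\Gamma),\qquad w=\lceil w_0/\Gamma^2\rceil\le w_0.$$
Then $\Delta\le\Gamma/2$, so $(w-1)\Delta\le w_0/(2\Gamma)\le r$. Also,
$$n_1\le2\cdot8^qr_0w_0^q/\Gamma\le n,\qquad M/a^2=9rw\big(4r\log(2n_1+1)\big)^{2/p}\le Rr_0^{2/p}\le T.$$
Lemmas 6 and 8 give regret at least $rw/24\ge R/(48\Gamma^3)$. ∎

*Proof of Theorem 3b.* Choose $H$ with $4/(H+4)\le\gamma$, and set
$$w=\lfloor T^{1/(H+4)}\rfloor,\qquad r=\lceil w\Delta\rceil,\qquad c_2=\frac1{5(H+4)}.$$
For large $T$, we have $\Delta\le w^{1/4}$, and hence $w\le r\le2w^{5/4}$. The recursion has a fixed number of steps, so $n_H\le T^{c_1}$ for a constant $c_1$ depending on $p$ and $H$. With implied constants depending on $p$ and $H$,
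$$M/a^2=O(r^3w^H\log^2T)=O(w^{H+15/4}\log^2T),$$
which is at most $T$ for large $T$. Lemmas 6 and 8 give regret at least $w^{H+1}/24\ge T^{1-\gamma}$, again for large $T$. Enlarge $c_1$ to cover these requirements. ∎

### D.2 Proofs of the technical lemmas

*Proof of Lemma 6.* Write $\iota=\log(2n_H+1)$, and consider the convex sets
$$U(\alpha,s)=\{z\in\mathbb R^{n_H}:\|z\|_\infty\le\alpha,\ \|z\|_1\le\alpha s\}.$$
If $\varepsilon\ge\alpha$, one ball covers this set. Otherwise, round each coordinate toward zero to a multiple of $\varepsilon$. There are at most $(2n_H+1)^{\alpha s/\varepsilon}$ possible results. Since $p>1$, both cases give
$$\log\mathcal N(U(\alpha,s),\varepsilon)\le\iota s(\alpha/\varepsilon)^p.\tag{3}$$

Order the $M$ leaf points from left to right. Let $P$ consist of the coordinatewise products $b\cdot z$, where $z$ is nonincreasing in this order with values in $[0,1]$. This set is convex. For $\varepsilon<1$, a rounded $z$ is determined by at most $1/\varepsilon$ thresholds. Thus $\log\mathcal N(P,\varepsilon)\le\iota\varepsilon^{-p}$ for all $\varepsilon>0$.

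Unrolling the recursion, each element of $F_{\rm root}$ is a sum of terms with disjoint supports: a prefix of $b$, a vector in one leaf cube, and one vector from a set $A_{uj}$ at each height. Split the vector at height $\ell$ by clipping it to $[-w\beta_\ell,w\beta_\ell]$. The clipped part lies in $U(w\beta_\ell,n_\ell)$. The remainder has sup norm at most $1$ and $\ell_1$ norm at most $(w-1)\Delta\le r$. Therefore
$$\operatorname{conv}(F_{\rm root})\subseteq P+U(1,(H+1)r)+\sum_{\ell=1}^HU(w\beta_\ell,n_\ell).$$
Cover each summand at scale $\varepsilon/(a(H+2))$. By (2) and (3),
$$\log\mathcal N(\mathcal F,\varepsilon)\le\iota\big(a(H+2)/\varepsilon\big)^p\big[1+(H+1)r+Hr\big]\le\varepsilon^{-p}.\qquad∎$$

*Proof of Lemma 7.* For $0\le\beta\le1$ and $\lambda\ge0$,
$$\max_{|z|\le1}\big\{\theta_xz-\lambda(|z|-\beta)_+\big\}=(|\theta_x|-\lambda)_++\beta\min\{|\theta_x|,\lambda\}.$$
Linear programming duality therefore gives, for $u$ of height $\ell$,
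$$h(A_{uj},\theta)=\min_{\lambda\ge0}\Big\{\sum_{x\in R_{uj}}(|\theta_x|-\lambda)_++(w-j)\Big[\Delta\lambda+\beta_\ell\sum_{x\in R_{uj}}\min\{|\theta_x|,\lambda\}\Big]\Big\}.\tag{4}$$

Fix $uj$ on the path to $v$. Let $\lambda$ be the smallest minimizer in (4), and let $\kappa$ be the corresponding quantity in square brackets. Both are $\mathcal G_v$-measurable.

Given $\mathcal G_v$, each $S_{ui}$ with $i>j$ is a uniform subset of $R_{uj}$ of size $n_{\ell-1}$. Put
$$Y_i=\sum_{x\in S_{ui}}\min\{|\theta_x|,\lambda\}.$$
Since $|R_{uj}|\ge n_\ell/2$, we have $\kappa\ge\Delta\lambda+2\mathbb EY_i$, with expectations conditional on $\mathcal G_v$.

Sampling without replacement has no larger exponential moments than sampling with replacement (Hoeffding, 1963, Theorem 4). If $\lambda>0$, the bound $e^z\le1+2z$ on $[0,1]$ thus gives $\mathbb Ee^{Y_i/\lambda}\le e^{2\mathbb EY_i/\lambda}$. By Markov's inequality, $Y_i\le\kappa$ except with probability $e^{-\Delta}$. If $\lambda=0$, this holds surely. A union bound establishes all these inequalities along the path except with probability $Hwe^{-\Delta}$.

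On this event, take any $j'>j$. Use the same $\lambda$ in (4) for $A_{uj'}$, and write $|\theta_x|=(|\theta_x|-\lambda)_++\min\{|\theta_x|,\lambda\}$ on the intervening blocks. This gives
$$\sum_{i=j+1}^{j'}\|\theta|_{S_{ui}}\|_1+h(A_{uj'},\theta)\le\sum_{x\in R_{uj}}(|\theta_x|-\lambda)_++\sum_{i=j+1}^{j'}Y_i+(w-j')\kappa\le h(A_{uj},\theta).$$
The left side bounds the contribution of any element of $G_{uj'}$ on $R_{uj}$. On $S_{uj}$, that element equals $b|_{S_{uj}}\in F_{uj}$. On earlier blocks it agrees with every element of $G_{uj}$. Hence $h(G_{uj'},\theta)\le h(G_{uj},\theta)$.

The later pieces can therefore be discarded at every node on the path. Induction from $v$ to the root gives $h(F_u,\theta)=h(F_u^v,\theta)$. ∎

*Proof of Lemma 8.* The adversary visits the leaves from left to right. Within each leaf, it presents the points in increasing order, each for $m=\lceil1/(6a^2)\rceil$ consecutive rounds. This takes $Mm\le M/a^2\le T$ rounds. Any remaining rounds use a fixed point.

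Given the construction, labels are independent signs with mean $ab(x_t)$. Since $ab\in\mathcal F$,
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_{t\le Mm}(\hat y_t-ab(x_t))^2.\tag{5}$$

Consider a simulated game with the same randomness, in which queries made for rounds at leaf $v$ are answered using $a\cdot\operatorname{conv}(F_{\rm root}^v)$.

To handle ties, note that all possible true and visible classes have their vertices in one finite set. Replace a query $\theta$ by $\theta'=\theta+(s,s^2,\dots,s^n)$, where $s>0$ is sufficiently small and depends only on $\theta$. Distinct vertices then have distinct values. On each class, the maximizer of $\theta'$ is the lexicographically largest maximizer of $\theta$. Equality of the two support functions at $\theta'$ therefore implies equality of the oracle answers.

In the simulated game, both the event that a given query occurs at leaf $v$ and the query itself on that event are $\mathcal G_v$-measurable. By Lemma 7 and a union bound, the two games differ during the first $Mm$ rounds with probability at most
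$$QHwe^{-\Delta}=\frac1{100T}.$$

Now consider a simulated round at $x$, after $i<m$ labels at $x$ have been observed. The visible class does not depend on $b(x)$, so these labels are the learner's only information about this uniform sign. Let $\nu_+$ and $\nu_-$ be their laws under the two signs. One label has Kullback–Leibler divergence $a\log\frac{1+a}{1-a}\le3a^2$. Pinsker's inequality gives
$$\mathrm{TV}(\nu_+,\nu_-)\le\sqrt{3ia^2/2}\le\tfrac12.$$
The posterior mean $\bar b$ of $b(x)$ satisfies $\mathbb E\bar b^2\le\mathbb E|\bar b|=\mathrm{TV}(\nu_+,\nu_-)$. Thus
$$\mathbb E(\hat y_t-ab(x))^2\ge a^2(1-\mathbb E\bar b^2)\ge a^2/2.$$

In the simulated game, the sum in (5) consequently has expectation at least $Mma^2/2\ge M/12$. This sum always lies in $[0,4T]$, so its expectation in the real game is at least $M/12-1/25\ge M/24$. Averaging over the construction yields a fixed class and an oblivious adversary with the same lower bound. ∎
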